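# A short proof of quadruple robustness for marginal structural models with covariate-driven observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In health records, patient characteristics influence both who is treated and when the outcome is measured. Coulombe and Yang (2023) proposed an estimator of a marginal treatment effect for such data. It uses two pairs of nuisance models, and their main result is that one correct model in each pair makes it consistent. We give a short proof. Once visits are replaced by their rate, the augmented outcome differs from the potential outcome by a sum of two products, one per pair, and each product has mean zero when either of its models is correct. This settles the four scenarios together, in discrete or continuous time. We assume that the causal conditions and the structural model hold among patients still under follow-up, along with compactness, continuity and moment conditions. With smooth parametric fits the estimator is also asymptotically normal. At a single time point, with no dropout and all models correct, it is at least as efficient as the doubly weighted estimator. We correct the formula for the gain and show that the ordering can reverse when dependent time points are pooled.

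## 1 Introduction

Many questions about the effect of a treatment have to be answered from data collected during routine care. Two selection mechanisms then stand between the analyst and the causal effect. Treatment is prescribed according to the patient's condition, and the outcome is recorded only when the patient visits a clinic.

Inverse probability of treatment weights address the first mechanism (Robins et al., 2000), and inverse intensity of visit weights address the second (Lin et al., 2004). The flexible inverse probability of treatment and monitoring (FIPTM) estimator of Coulombe et al. (2021) multiplies the two and needs both to be correct. Coulombe and Yang (2023), hereafter CY, paired each weight with an outcome regression. Their doubly augmented, doubly inverse weighted (AAIIW) estimator is *quadruply robust*: it is consistent in the four scenarios obtained by choosing one correct model from each pair. Their proof rearranges the estimating equation separately for each scenario. Our references to CY, including the corrections, concern the April 2023 preprint and may not apply to the later journal version.

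This pattern of robustness is known from sequential missing data and treatment problems (Tchetgen Tchetgen, 2009; Molina et al., 2017; Luedtke et al., 2017). At one discrete time, unbiasedness of the AAIIW equation is the two-stage statement in Lemma 1 of Bradic et al. (2024), with the visit as second treatment; see also Kallus and Mao (2020). The usual unified argument identifies the causal mean with an iterated regression. It then derives, stage by stage, a formula for the bias in terms of the differences between working and true nuisance functions (Rotnitzky et al., 2017; Díaz et al., 2023).

The proof given here needs no identification formula, no relation between the two outcome regressions, no bias formula and no list of scenarios. It rests on one algebraic identity, (5) below, which is checked by multiplying out. The underlying device of subtracting the potential outcome is not ours. It is the textbook proof of ordinary double robustness (Lunceford and Davidian, 2004; Ding, 2023, Theorem 12.1), and Tsiatis (2006, Ch. 10) uses related expansions for monotone missingness. Our contribution is to use it to obtain CY's consistency theorem directly, including repeated outcomes, continuous time and estimated nuisance parameters. The only outside results that this proof uses are laws of large numbers and elementary measure theory.

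## 2 Methods

### 2.1 Notation

We observe $n$ independent and identically distributed patients over $[0,\tau]$ and write $E_n$ for the sample mean. At time $t$ a patient has a binary treatment $A(t)$, confounders $K(t)$, visit predictors $V(t)$ and an outcome $Y(t)$. The vector $V(t)$ contains $A(t)$ and $K(t)$ and may contain mediators. We count $t$ as a component of $K(t)$, so that every model may depend on time. All processes are jointly measurable, and we usually omit the argument $t$.

Follow-up ends at $C$, and $\xi(t)=\mathbf 1(C>t)$. While $\xi(t)=1$, the covariates are recorded and visits are counted by $N(t)$. The outcome is seen only at visits.

Time is integrated against a finite measure $\nu$, such as counting measure on a finite grid or Lebesgue measure. On a grid, $dN(t)\in\{0,1\}$. The length of follow-up is $L=\int\xi\,d\nu$, and we assume $E(L)>0$.

### 2.2 Causal Estimand

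Let $Y^a(t)$ be the potential outcome under treatment $a\in\{0,1\}$. The marginal structural model is

$$
E\{Y^a(t)\mid C>t\}=\mu_a=\beta_0+\beta_1a, \tag{1}
$$

and the effect of interest is $\beta_1=\mu_1-\mu_0$.

Without dropout, which is the setting of CY's proof, (1) is exactly their model. It also reduces to their model when $C$ is independent of the potential outcomes. CY describe dropout as non-informative and formalize this as $Y\perp C\mid A,V$. That condition alone does not give consistency (Example 1), which is why (1) conditions on $C>t$.

### 2.3 Causal Assumptions

Table 1 lists the five causal assumptions. Each is imposed at every time $t$ among patients with $C>t$.

**Table 1.** Causal assumptions

| Assumption | Definition |
|---|---|
| Outcome consistency | $Y=Y^a$ when $A=a$ |
| Positivity of treatment | $0<\mathrm{pr}(A=1\mid K)<1$ |
| No unmeasured confounding | $Y^a\perp A\mid K$ for $a=0,1$ |
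| Exchangeability of visits | $E(dN\mid V,Y)=\rho(V)\,d\nu$ |
| Positivity of observation | $\rho(V)>0$ |

Exchangeability of visits means that, for every measurable $f\ge0$,

$$
E\int f(V,Y)\,dN=E\int \xi f(V,Y)\rho(V)\,d\nu . \tag{2}
$$

The equality extends to integrable $f$ of either sign. On a grid it follows from CY's assumption $(A,Y^0,Y^1)\perp dN\mid V$. In continuous time it expresses that assumption in terms of rates. Dependence between different times is unrestricted.

### 2.4 The Estimator and Its Robustness

For treatment $a$ there are four working models:

- $e_a(K)>0$ for $\mathrm{pr}(A=a\mid K)$;
- $m_a(K)$ for $E(Y\mid A=a,K)$;
- $r(V)>0$ for the visit rate $\rho(V)$;
- $q_a(V)$ for $E(Y\mid V)$ on the event $A=a$.

Their parameters form the four blocks of $\alpha=(\alpha_e,\alpha_m,\alpha_r,\alpha_q)$, estimated by $\hat\alpha$. As in CY, a model is *correctly specified* if it equals its target at some parameter value and its estimate converges in probability to that value.

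Put $W_a=\mathbf 1(A=a)/e_a(K)$ and $\eta=m_a+W_a(Y-m_a)-\mu$. Let $\bar\eta$ be the working mean of $\eta$ given $V$, obtained by replacing $Y$ with $q_a$. The AAIIW equation for $\mu$, equation (6) of CY, is

$$
E_n\left\{\int\frac{\eta}{r}\,dN-\int\frac{\bar\eta}{r}\,(dN-\xi r\,d\nu)\right\}=0. \tag{3}
$$

Here $q_a$ carries the indicator $\mathbf 1(A=a)$. Some displays in CY's supplement omit it, but their calculations for scenarios (b) and (d) include it. Equation (3) is linear in $\mu$, with solution

$$
\hat\mu_a=\frac{E_nS_a(\hat\alpha)}{E_nL},\qquad
S_a(\alpha)=\int\xi\{m_a+W_a(q_a-m_a)\}\,d\nu+\int\frac{W_a(Y-q_a)}{r}\,dN . \tag{4}
$$

The estimators are $\hat\beta_0=\hat\mu_0$ and $\hat\beta_1=\hat\mu_1-\hat\mu_0$. CY leave regularity conditions implicit, and we use the following.

**Condition 1.** The parameter $\alpha$ and its estimate lie in a product of four compact metric spaces. For $a=0,1$, the function $S_a(\alpha)$ is almost surely continuous, $E\sup_\alpha|S_a(\alpha)|<\infty$, and for each $\alpha$,

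$$
E\int\xi\big\{(1+W_a)(|Y^a|+|m_a|)+W_a(1+\rho/r)(|Y|+|q_a|)\big\}\,d\nu<\infty .
$$

**Theorem 1 (quadruple robustness).** *Assume (1), Table 1 and Condition 1. Suppose that, for each $a$, at least one of $e_a,m_a$ and at least one of $r,q_a$ are correctly specified. Then $(\hat\beta_0,\hat\beta_1)\to(\beta_0,\beta_1)$ in probability.*

**Table 2.** Scenarios covered by Theorem 1 (✓: correctly specified)

| Scenario | $e_a$ | $m_a$ | $r$ | $q_a$ |
|---|---|---|---|---|
| (a) | ✓ | | ✓ | |
| (b) | | ✓ | | ✓ |
| (c) | | ✓ | ✓ | |
| (d) | ✓ | | | ✓ |

The estimates in the unmarked models need not converge.

The proof, in Supplementary Material A, comes from the following identity. Drop the subscript $a$ and let $R$ be any number. Since $WY=WY^a$,

$$
\boxed{\;m+W(q-m)+WR(Y-q)\;=\;Y^a+(W-1)(Y^a-m)+W(R-1)(Y-q).\;} \tag{5}
$$

With $R=\rho/r$, the factors $W-1$, $Y^a-m$, $R-1$ and $Y-q$ correspond to the four model columns of Table 2.

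CY use the proportional rate model $r=\lambda(t)\exp(\gamma^\top V)$. On a grid, the values $\lambda(t)$ are finitely many components of $\alpha_r$. They can be fitted by Breslow's estimator $\sum_i dN_i/\sum_i\xi_i\exp(\hat\gamma^\top V_i)$, whose denominator runs over everyone at risk and not only over those who visit, as printed in CY. In continuous time, Theorem 1 applies directly to a parametric baseline rate. Section A.3 extends it to the unsmoothed Breslow estimator under the analogous moment conditions.

### 2.5 Efficiency and Asymptotic Properties

CY also assert asymptotic normality and a gain over FIPTM. These results are not needed for Theorem 1, and we prove the following versions in Supplementary Material B.

**Condition 2.** The parameter $\alpha$ is Euclidean. For an interior point $\alpha^*$, we have $\hat\alpha-\alpha^*=E_n\iota+o_p(n^{-1/2})$, where $\iota$ has mean zero and finite variance. Each $S_a(\alpha^*)$ has finite variance. Near $\alpha^*$, $S_a$ is continuously differentiable and its gradient has an integrable envelope.

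**Theorem 2.** *Under the assumptions of Theorem 1 and Condition 2, $\sqrt n(\hat\beta-\beta)$ has a centred normal limit. If all four models are correctly specified, the influence function of $\hat\mu_a$ is $\{S_a(\alpha^*)-\mu_aL\}/E(L)$.*

For the variance comparison, take a grid of $J$ times, no dropout and $0<\rho<1$. Let $e_a,m_a,q_a$ be the true functions, and put $B=dN/\rho$. The class of augmented estimating functions for $\beta_1$ consists of $F(g,h)-\beta_1$, where

$$
F(g,h)=\frac1J\sum_tF_t(g,h),\qquad
F_t(g,h)=(W_1-W_0)BY-(A-e_1)\,g(K)-(B-1)\,h(V). \tag{6}
$$

The AAIIW influence function corresponds to

$$
g^*=m_1/e_1+m_0/e_0,\qquad h^*=W_1q_1-W_0q_0 .
$$

Following CY's variance calculation, we take FIPTM to be weighted least squares with the true weights. Its influence function is obtained by putting the constant $\mu_a$ in place of both $m_a$ and $q_a$.

**Theorem 3.** *In this setting, assume (1) and Table 1. Suppose that the terms in (6) are square integrable at $(g,h)$ and at $(g^*,h^*)$. Suppose also that either $J=1$, or for all $s\ne t$,*

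$$
E\{A(t)\mid K(t),O(s)\}=e_1\{K(t)\},\qquad E\{dN(t)\mid V(t),O(s)\}=\rho\{V(t)\}, \tag{7}
$$

*where $O(s)$ denotes the data observed at time $s$. Then*

$$
\operatorname{var}F(g,h)-\operatorname{var}F(g^*,h^*)
=\frac1{J^2}\sum_tE\left\{e_0e_1(g-g^*)^2+\frac{1-\rho}{\rho}(h-h^*)^2\right\}. \tag{8}
$$

Under these conditions AAIIW therefore has the smallest variance in the class. CY compute variances for a single time point. In that case (8) gives

$$
\sigma^2_{\rm FIPTM}-\sigma^2_{\rm AAIIW}
=E\left\{e_0e_1\Big(\frac{m_1-\mu_1}{e_1}+\frac{m_0-\mu_0}{e_0}\Big)^2+\frac{1-\rho}{\rho}\sum_{a=0}^1W_a^2(q_a-\mu_a)^2\right\}. \tag{9}
$$

The gain is positive unless $E(Y\mid V)=\mu_A$ almost surely, in which case it is zero. Formula (9) replaces CY's expression $\sum_a\mu_a^2E\{(1+e_a)/e_a\}$, which Example 2 refutes.

## 3 Analytical Examples

Three exact calculations explain where our statements depart from those of CY. In each, all four nuisance functions are the true ones, and the random variables used in the construction are independent.

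**Example 1 (dropout).** Take two times and a time-fixed confounder $K\sim\mathrm{Bernoulli}(1/2)$. Let $Y^a(t)=aK+\varepsilon_t$ with standard normal errors. Treatments, and visits during follow-up, are decided by fair coins. A patient with $K=0$ leaves between the two times with probability $1/2$, and nobody else leaves.

Then Table 1 holds, $Y\perp C\mid A,V$, and $E(Y^1-Y^0)=1/2$. However, the argument in Supplementary Material A shows that $\hat\beta_1$ converges to

$$
\frac{E\sum_t\xi(t)K}{E(L)}=\frac{1}{7/4}=\frac47 .
$$

Thus CY's stated dropout condition does not suffice for consistency.

**Example 2 (the variance formula).** Take one time, $e_1=\rho=1/2$ and $Y^0=Y^1=c+\varepsilon$ with $\varepsilon$ standard normal. Both estimators have influence function $(W_1-W_0)B\varepsilon$, whose variance is $8$. CY's formula gives $\sigma^2_{\rm AAIIW}=8-6c^2$, which is negative at $c=2$.

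**Example 3 (dependent time points).** Take two times and confounders $K(t)=Z_t$, with $Z_1,Z_2$ standard normal. One fair coin sets the treatment at both times, and each visit occurs with probability $3/4$. For both values of $a$, let $Y^a(1)=Z_1-Z_2$ and $Y^a(2)=Z_2-Z_1$. Model (1) and Table 1 hold, with $\mu_a=0$ and $m_a=q_a=Z_t$.

Up to a sign determined by the treatment, the influence functions are

$$
\text{FIPTM: }(B_1-B_2)(Z_1-Z_2),\qquad \text{AAIIW: }B_1Z_2+B_2Z_1 .
$$

Since $E(B_t)=1$ and $E(B_t^2)=4/3$, the variances are $4/3$ for FIPTM and $8/3$ for AAIIW. Hence (7) cannot simply be dropped from Theorem 3. Cheng et al. (2023) describe a similar reversal in micro-randomized trials.

## 4 Discussion

Identity (5) shows why the correct models can be chosen separately from the two pairs. The first product is handled by conditioning on the confounders. The second is handled by conditioning on the visit predictors, which fixes the treatment weight whether or not that weight is correct. This is where the requirement that $V$ contain $A$ and $K$ is used.

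As in CY, consistent fitting is part of the meaning of correct specification. This matters most for $m_a$, because an unweighted regression of the recorded outcomes on $K$ can be biased when visits depend on mediators. Bradic et al. (2024) address the corresponding two-stage problem by regressing a doubly robust imputed outcome.

## Supplementary material

The proofs follow the references.

- Supplementary Material A: proof of quadruple robustness.
- Supplementary Material B: proofs of asymptotic normality and efficiency.

---

## Supplementary Material A

**Proof of quadruple robustness (Theorem 1)**

Fix $a$ and drop it as a subscript.

### A.1 Unbiasedness

Fix a value of $\alpha$ at which one of $e,m$ and one of $r,q$ equal their targets. By (2), we may replace $dN$ with $\xi\rho\,d\nu$ in $E(S)$. Identity (5), with $R=\rho/r$, then gives

$$
E(S)=E\int\xi\,\big\{Y^a+(W-1)(Y^a-m)+W(R-1)(Y-q)\big\}\,d\nu .
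$$

Each term is integrable by Condition 1. Fix $t$ and condition on $C>t$. Both products have mean zero:

- Given $K$, the factors $W-1$ and $Y^a-m$ are independent. The first has conditional mean zero if $e$ is correct. The second has conditional mean zero if $m$ is correct, because $E(Y\mid A=a,K)=E(Y^a\mid K)$.
- Given $V$, the factor $W(R-1)$ is fixed, and it is zero unless $A=a$. It is zero everywhere if $r$ is correct. If $q$ is correct, then $Y-q$ has conditional mean zero on $A=a$.

Integrating over $t$ and using (1),

$$
E(S)=E\int\xi\,Y^a\,d\nu=\mu E(L). \tag{10}
$$

### A.2 Estimated parameters

This step is the standard uniform law of large numbers argument (Newey and McFadden, 1994), included for completeness. Let $b(\alpha)=ES(\alpha)-\mu E(L)$ and fix $\epsilon>0$. By dominated convergence, every $\alpha$ is the centre of a ball on which the oscillation of $S$ has mean less than $\epsilon$. Thus $b$ is continuous. Finitely many of these balls cover the parameter space. The strong law, applied to the values at their centres and to their oscillations, gives $\limsup_n\sup_\alpha|E_nS-ES|\le2\epsilon$ almost surely. Since $\epsilon$ is arbitrary,

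$$
(\hat\mu-\mu)E_nL=b(\hat\alpha)+o_p(1).
$$

Let $\tilde\alpha$ be $\hat\alpha$ with its correctly specified blocks replaced by their true values. Then $b(\tilde\alpha)=0$ by (10), and the distance from $\hat\alpha$ to $\tilde\alpha$ tends to zero in probability. By compactness $b$ is uniformly continuous, so $b(\hat\alpha)\to0$ in probability. As $E_nL\to E(L)>0$, Theorem 1 follows. ∎

### A.3 Extension to unsmoothed Breslow weights in continuous time

Take $\nu(dt)=E\{dN(t)\}$, assumed finite and without atoms, so that almost surely no two patients share a visit time. Breslow's estimator puts mass $1/\sum_j\xi_j\exp(\hat\gamma^\top V_j)$ at each visit time in the sample, and the time integral in (3) is then a sum over those times. The solution is

$$
\hat\mu=\frac{\sum_{i,j}H_{ij}(\hat\alpha)}{\sum_{i,j}\int\xi_j\,dN_i},\qquad
H_{ij}=\int\xi_j\Big[m_j+W_j(q_j-m_j)+\exp\{\gamma^\top(V_j-V_i)\}W_i(Y_i-q_i)\Big]dN_i ,
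$$

where $i,j$ index patients and $\alpha_r=\gamma$. Put

$$
r(V)=\frac{\exp(\gamma^\top V)}{E\{\xi(t)\exp(\gamma^\top V(t))\}},
$$

with the denominator assumed finite. Assume Condition 1 for this $\nu$ and $r$, with $H_{12}$ and $H_{11}$ in place of $S$.

Independence of patients gives $E(H_{12})=E(S)$ and $E\int\xi_2\,dN_1=E(L)$. If the proportional rate model holds, then $\nu(dt)=E\{\xi\exp(\gamma^\top V)\}\lambda(t)\,dt$ at the true $\gamma$, so $r=\rho$ there. Section A.1 therefore applies unchanged.

Section A.2 also applies, with the strong law for U-statistics in place of the ordinary one. That law states that the average of an integrable function over pairs $i\ne j$ of an independent and identically distributed sample converges almost surely to its mean (Serfling, 1980, §5.4). After division by $n^2$, the terms with $i=j$ are uniformly $O_p(1/n)$. Hence this estimator is also consistent in all four scenarios. ∎

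## Supplementary Material B

**Proofs of asymptotic normality and efficiency**

### B.1 Proof of Theorem 2

Apply the mean value theorem to $E_nS$, and the uniform law in A.2 to its gradient near $\alpha^*$. The envelope permits differentiation under the expectation, and we obtain

$$
(\hat\mu-\mu)E_nL=E_n\{S(\alpha^*)-\mu L+\nabla b(\alpha^*)^\top\iota\}+o_p(n^{-1/2}).
$$

The summand has finite variance, and it has mean zero by (10). The central limit theorem, applied jointly for $a=0,1$, gives the normal limit.

If all four models are correct, changing one block of $\alpha^*$ leaves a correct model in each pair. By (10), $b$ stays zero under any such change. Hence $\nabla b(\alpha^*)=0$. ∎

### B.2 Proof of Theorem 3

We first check the two influence functions. At the true nuisance functions, the contribution of time $t$ to $S_a$ is

$$
D_a=m_a+W_a(q_a-m_a)+W_aB(Y-q_a)=W_aBY-(W_a-1)m_a-(B-1)W_aq_a .
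$$

Since $W_1-1=(A-e_1)/e_1$ and $W_0-1=-(A-e_1)/e_0$, we have $D_1-D_0=F_t(g^*,h^*)$, which we write as $F_t^*$. FIPTM solves $E_n\sum_tW_aB(Y-\mu)=0$. As $E(W_aB)=1$, its influence function for $\mu_a$ is $J^{-1}\sum_tW_aB(Y-\mu_a)$. This equals $J^{-1}\sum_tD_a-\mu_a$ with $\mu_a$ substituted for $m_a$ and $q_a$.

The rest is the projection argument of Robins et al. (1994), written out for this setting. We have

$$
F_t(g,h)=F_t^*-\Delta_t-\Delta_t',\qquad \Delta_t=(A-e_1)(g-g^*),\qquad \Delta_t'=(B-1)(h-h^*).
$$

On a grid, (2) says that $dN\perp Y\mid V$. Also $E(q_a\mid A=a,K)=m_a$. Therefore

$$
E(D_a\mid V,dN)=m_a+W_a(q_a-m_a),\qquad E(D_a\mid K,A)=m_a. \tag{11}
$$

The variable $\Delta_t'$ is a function of $(V,dN)$ with mean zero given $V$. It is thus orthogonal to $\Delta_t$, which is a function of $V$, and to $F_t^*$, by the first equality in (11). The variable $\Delta_t$ is a function of $(K,A)$ with mean zero given $K$, so the second equality makes it orthogonal to $F_t^*$.

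For $s\ne t$, condition (7) gives $E\{\Delta_t\mid O(s)\}=E\{\Delta_t'\mid O(s)\}=0$. Both variables are therefore orthogonal to every term at time $s$. It follows that

$$
\operatorname{var}F(g,h)=\operatorname{var}F(g^*,h^*)+J^{-2}\sum_tE(\Delta_t^2+\Delta_t'^{\,2}).
$$

Finally, $\operatorname{var}(A\mid K)=e_0e_1$ and $\operatorname{var}(B\mid V)=(1-\rho)/\rho$ give (8). Substituting the FIPTM choice of $(g,h)$ and using $W_0W_1=0$ gives (9). ∎
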